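# An Orthogonality Argument for the Convergence of Majorize–Minimize Subspace Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*—**This paper gives a short, self-contained proof of the convergence theorem of Chouzenoux, Idier, and Moussaoui for majorize–minimize subspace algorithms applied to penalized least squares. Under the Geman–Yang or Geman–Reynolds conditions on the potential, and with one gradient-related direction in each subspace, the criterion is nonincreasing and its gradient tends to zero. This holds for any number of inner iterations and any relaxation parameter in (0, 2). The original proof compares the subspace step with an auxiliary line minimization. We replace that comparison by two uses of a single orthogonality relation, and we prove the required majorization directly. In the Geman–Yang case, we state explicitly that the slope of the potential at zero must be nonpositive. This is automatic for the differentiable radial penalties of the original setting, and an example shows that the theorem is false without it.**

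*Index Terms*—**Convergence analysis, half-quadratic methods, image restoration, orthogonality, quadratic majorization, subspace optimization.**

## I. INTRODUCTION

Many restoration tasks require recovering an image $x^o\in\mathbb R^N$ from measurements

$$y=Hx^o+\epsilon,$$

where $H$ is a known matrix and $\epsilon$ is noise. A common estimate is a minimizer of the penalized least squares criterion

$$F(x)=\|Hx-y\|^2+\lambda\sum_{c=1}^{C}\psi(\|V_cx-\omega_c\|). \tag{1}$$

Here $\lambda>0$, $V_c\in\mathbb R^{P\times N}$, $\omega_c\in\mathbb R^P$, the norm is Euclidean, and the potential $\psi:\mathbb R\to\mathbb R$ need not be convex.

Subspace algorithms [2], [3] seek such a minimizer through updates of the form

$$x_{k+1}=x_k+D_ks_k, \tag{2}$$

where $D_k=[d_k^1,\ldots,d_k^M]$ collects a few search directions. Chouzenoux, Idier, and Moussaoui [1] compute $s_k\in\mathbb R^M$ by $J$ majorize–minimize (MM) steps with relaxation parameter $\theta$. Each step uses the quadratic majorant of Geman and Reynolds (GR) [4] or that of Geman and Yang (GY) [5]. Their main theorem assumes the corresponding conditions on $\psi$ and a direction $d_k^1$ related to the gradient $g_k=\nabla F(x_k)$. It asserts that $F(x_k)$ is nonincreasing and that $g_k\to0$, for all $J\ge1$ and $\theta\in(0,2)$.

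Our purpose is to prove this theorem with fewer steps. Let $u$ be the unrelaxed MM step taken from a point with gradient $g$ and curvature matrix $A$. Then $g+Au$ is orthogonal to the search subspace, with two consequences.

- Orthogonality to $u$ shows that $F$ decreases by at least a fixed multiple of $\|Au\|^2$.
- Orthogonality to $d_k^1$, at the first inner step, shows that $\|Au\|$ is at least a fixed multiple of $\|g_k\|$.

Summing these estimates gives the theorem.

One hypothesis needs to be made explicit. The analysis in [1] treats $\psi(\|\cdot\|)$ as differentiable, which amounts to $\dot\psi(0)=0$, but its GY assumption does not list this condition. We use only $\dot\psi(0)\le0$, and we show that the statement fails if a positive slope is allowed.

Section II reviews the earlier arguments and the ideas borrowed from them. Section III states the majorization lemma and the theorem. Section IV examines the condition on $\dot\psi(0)$, and Section V concludes. The Appendix contains both proofs in full.

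## II. EXISTING CONVERGENCE ARGUMENTS

A convergence proof for (2) has two parts: a quadratic upper bound on $F$, and a lower bound on the resulting decrease in terms of $\|g_k\|$. We discuss them in turn.

### A. Majorant Construction

The GR and GY constructions originate in [4], [5] and are analyzed in [6], [7]. The proof in [1] takes three results from [6]: the majorization property, the boundedness properties of $F$ and of the curvature matrices, and the monotonicity of the relaxed inner iterations.

None of these results is assumed here, although the ideas behind our majorization lemma are classical. Subtracting a quadratic to obtain a concave function is the basis of the GY construction [5], [7]. The sign argument used in the GR case appears in the analysis of reweighted least squares [8, Sec. 7.8].

### B. Decrease Estimates

Table I summarizes the three arguments closest to ours.

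*1) General Recurrence:* The stepsize rule of [1] extends the MM line search of [9], and its analysis goes back to dimension one. The majorant is restricted to the line spanned by $d_k^1$ and minimized there. The line and subspace values are compared, first without relaxation and then with it. Finally, the scalar stepsize is bounded from below. These steps occupy equations (23)–(35) of [1]. The later analysis in [10, Lemma 2] quotes the outcome.

*2) Single Unrelaxed Step:* The shortest earlier argument known to us is in [11, App. A.2–A.3]. It concerns $J=\theta=1$ and a subspace containing the gradient itself. As in [10, Lemma 3], the optimality condition gives a decrease of at least $\frac12u^TAu$, and we reuse this idea. However, the connection with the gradient still requires a second minimization along a line, a comparison of the two minima, and a bound on the auxiliary stepsize.

**TABLE I.** Scope and ingredients of the decrease estimates

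| Proof | Parameters | Required direction | Connection with $\Vert g_k\Vert$ | Majorization |
|---|---|---|---|---|
| [1] | $J\ge1$, $0<\theta<2$ | gradient-related | line minimization, two comparisons | quoted |
| [10] | $J\ge1$, $\theta=1$ | gradient-related | quoted from [1] | quoted |
| [11] | $J=\theta=1$ | gradient | line minimization, one comparison | assumed |
| This paper | $J\ge1$, $0<\theta<2$ | gradient-related | one inner product | proved |

Convergence results also exist for stochastic [12], [13], block [14], and generalized Krylov [15] variants. They concern other algorithms, and their proofs were not examined for this comparison.

The orthogonality relation that we use is the Galerkin condition of projection methods for linear systems [16, Ch. 5]. Pairing a decrease estimate with a bound of the gradient by the step is also a familiar pattern [17]. Our contribution is to obtain both estimates from that one relation, in the generality of [1], so that the auxiliary line problem disappears.

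## III. PROPOSED CONVERGENCE ARGUMENT

### A. A Common Form for the GR and GY Majorants

We keep the assumption labels of [1]. The potential satisfies one of the following conditions.

**(H1)** $\psi$ is coercive and $\mathcal C^1$, its derivative is $L$-Lipschitz, and $\dot\psi(0)\le0$.

**(H2)** $\psi$ is coercive, even, and $\mathcal C^1$, and $\psi(\sqrt{\cdot})$ is concave on $\mathbb R^+$. The weight $b(t)=\dot\psi(t)/t$, defined at $t=0$ by its limit, is everywhere positive and finite.

Both curvature matrices can be written as

$$A(x)=2H^TH+\lambda\sum_{c=1}^C\beta_c(x)V_c^TV_c, \tag{3}$$

with

$$\beta_c(x)=\begin{cases}1/a,\quad 0<a<1/L, & \text{GY case, under H1},\\[2pt] b(\|V_cx-\omega_c\|), & \text{GR case, under H2}.\end{cases} \tag{4}$$

**Lemma 1:** In either case of (4), $F$ is bounded below, and there is $\nu>0$ such that the eigenvalues of every $A(x)$ lie in $[0,\nu]$. Moreover, if $F$ is differentiable at $x$, then

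$$F(x+h)\le F(x)+\nabla F(x)^Th+\tfrac12h^TA(x)h,\qquad\forall h\in\mathbb R^N. \tag{5}$$

*Proof:* Given in Appendix B. ∎

### B. MM Stepsize Recurrence

At inner iteration $j$, set $x_k^j=x_k+D_ks_k^j$ and $B_k^j=D_k^TA(x_k^j)D_k$, and define

$$q_k^j(s)=F(x_k^j)+\nabla F(x_k^j)^TD_k(s-s_k^j)+\tfrac12(s-s_k^j)^TB_k^j(s-s_k^j). \tag{6}$$

The stepsize of [1] is $s_k=s_k^J$, where $s_k^0=0$ and

$$\hat s_k^{j+1}\in\operatorname*{arg\,min}_s q_k^j(s),\qquad s_k^{j+1}=s_k^j+\theta(\hat s_k^{j+1}-s_k^j),\qquad 0\le j<J. \tag{7}$$

Thus $x_k^0=x_k$ and $x_k^J=x_{k+1}$. By Lemma 1, the quadratic $q_k^j$ is bounded below by $\inf F$, so it has a minimizer. If $B_k^j$ is singular, any minimizer may be chosen.

The recurrence presupposes that the gradients in (6) exist. Since

$$\psi(\|w\|)=\psi(0)+\dot\psi(0)\|w\|+o(\|w\|),$$

they exist everywhere when $\dot\psi(0)=0$, and in particular under H2. When $\dot\psi(0)<0$, the theorem below applies to every run for which they exist.

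### C. Convergence Analysis

Two further assumptions are made in [1]. Let $V^T=[V_1^T|\cdots|V_C^T]$.

**(H3)** $\ker(H^TH)\cap\ker(V^TV)=\{0\}$.

**(H4)** There are $\gamma_0,\gamma_1>0$ such that, for every $k$,

$$g_k^Td_k^1\le-\gamma_0\|g_k\|^2,\qquad\|d_k^1\|\le\gamma_1\|g_k\|. \tag{8}$$

We need only the second.

**Theorem 1:** Let $F$ be given by (1), and let $A$ be given by (3) in either case of (4). Let $(x_k)$ be generated by (2) and (7), with $J\ge1$, $\theta\in(0,2)$, and directions satisfying H4. Then, with $\delta=\theta(1-\theta/2)>0$,

$$F(x_k)-F(x_{k+1})\ge\frac{\delta\gamma_0^2}{\nu\gamma_1^2}\|g_k\|^2,\qquad\forall k\ge0. \tag{9}$$

In particular, $F(x_{k+1})\le F(x_k)$ and $\lim_{k\to\infty}\|g_k\|=0$.

*Proof:* Given in Appendix A. ∎

*Remark 1:* The constant in (9) is the one obtained in [1, eq. (35)]. When H3 holds and $D_k$ has full column rank, $B_k^j$ is invertible and (7) reduces to the closed-form rule of [1]. Convergence requires neither property.

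*Remark 2:* The proof also gives information without H4. Let $\Pi_k$ be the orthogonal projector onto the range of $D_k$. Relation (10) below implies $\|\Pi_kg\|=\|\Pi_kAu\|\le\|Au\|$. Summing (11) therefore yields, for arbitrary directions,

$$\sum_{k\ge0}\sum_{j=0}^{J-1}\|\Pi_k\nabla F(x_k^j)\|^2\le\frac{\nu}{\delta}\bigl(F(x_0)-\inf F\bigr).$$

## IV. APPLICATION TO SPECIFIC POTENTIALS

### A. Edge-Preserving Potentials

Every even $\mathcal C^1$ potential has $\dot\psi(0)=0$, so the sign condition in H1 excludes none of them. In particular, the experiments of [1] use

$$\psi(t)=|t|-\tau\log(1+|t|/\tau)\qquad\text{and}\qquad\psi(t)=\sqrt{\tau^2+t^2},$$

with $\tau>0$. Both satisfy H1 and H2, with $L=b(0)=1/\tau$. Under H4, Theorem 1 applies to them with either curvature matrix.

### B. Potentials With a Positive Slope at Zero

The following example shows that no positive value of $\dot\psi(0)$ can be admitted in H1. For any $\eta>0$, take

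$$\psi(t)=\tfrac12t^2+10\eta t.$$

This potential is coercive and $\mathcal C^1$, with $L=1$ and $\dot\psi(0)=10\eta$. Choose $N=C=1$, $P=2$, $H=\lambda=1$, $y=0$, $V_1=(1,0)^T$, and $\omega_1=(0,\eta)^T$. Then H3 holds and $F$ is smooth, with

$$\dot F(x)=3x+\frac{10\eta x}{\sqrt{x^2+\eta^2}}.$$

Use the GY matrix with $a=1/2$, so that $A=4$. Set $J=\theta=1$ and $D_k=[-g_k]$, which satisfies H4. The algorithm becomes $x_{k+1}=x_k-g_k/4$.

At $x=\pm\sqrt3\,\eta$ we have $\dot F(x)=8x$. Starting from $x_0=\sqrt3\,\eta$ therefore gives $x_k=(-1)^kx_0$ and $|g_k|=8\sqrt3\,\eta$ for all $k$. The gradient does not tend to zero.

## V. CONCLUSION

Under the GY or GR conditions and with a gradient-related direction, convergence of the MM subspace algorithm follows from the optimality condition of its inner step. One inner product measures the decrease, and another bounds the gradient. Relaxation contributes only the factor $\theta(1-\theta/2)$, and additional inner iterations only add to the decrease. The argument recovers the estimate of [1] without an auxiliary line minimization, a matrix inverse, or the kernel assumption. The sign condition made explicit in the GY case cannot be dropped.

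## APPENDIX

### A. Proof of Theorem 1

Fix $k$ and $0\le j<J$. Write $g=\nabla F(x_k^j)$, $A=A(x_k^j)$, and $u=D_k(\hat s_k^{j+1}-s_k^j)$, so that $x_k^{j+1}=x_k^j+\theta u$. The gradient of (6) vanishes at $\hat s_k^{j+1}$, that is,

$$D_k^T(g+Au)=0. \tag{10}$$

Hence $g+Au$ is orthogonal to both $u$ and $d_k^1$.

Orthogonality to $u$ reads $g^Tu=-u^TAu$. Taking $h=\theta u$ in (5), we obtain

$$F(x_k^j)-F(x_k^{j+1})\ \ge\ \delta\,u^TAu\ \ge\ \frac{\delta}{\nu}\|Au\|^2, \tag{11}$$

where the last inequality holds because $A$ is symmetric with eigenvalues in $[0,\nu]$.

For $j=0$ we have $g=g_k$. Orthogonality to $d_k^1$, together with (8) and the Cauchy–Schwarz inequality, gives

$$\gamma_0\|g_k\|^2\ \le\ -g_k^Td_k^1\ =\ (Au)^Td_k^1\ \le\ \gamma_1\|Au\|\,\|g_k\|. \tag{12}$$

Thus $\|Au\|\ge(\gamma_0/\gamma_1)\|g_k\|$ at $j=0$, the case $g_k=0$ being trivial.

Summing (11) over $j$, and keeping only the term $j=0$ on the right, proves (9). Since $F$ is bounded below, summing (9) over $k$ gives $\sum_k\|g_k\|^2<\infty$. Therefore $\|g_k\|\to0$. ∎

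### B. Proof of Lemma 1

Being continuous and coercive, $\psi$ is bounded below, and hence so is $F$.

Under H2, for $t>0$, $b(t)$ is twice the derivative of the concave function $\psi(\sqrt{\cdot})$ at $t^2$. Hence $b$ is nonincreasing on $\mathbb R^+$. In both cases of (4), it follows that $0<\beta_c(x)\le\bar\beta$, with $\bar\beta=1/a$ or $\bar\beta=b(0)$. By (3), the eigenvalues of $A(x)$ lie in $[0,\nu]$ for any positive $\nu\ge2\|H\|^2+\lambda\bar\beta\|V\|^2$, where the matrix norms are spectral norms.

Now fix a point $x$ at which $F$ is differentiable, and set

$$\chi_c(t)=\psi(t)-\tfrac12\beta_c(x)t^2,\qquad G(z)=\sum_{c=1}^C\chi_c(\|V_cz-\omega_c\|).$$

The function $F-\lambda G$ is quadratic with Hessian $A(x)$. Thus $G$ is differentiable at $x$, and (5) is equivalent to

$$G(x+h)\le G(x)+\nabla G(x)^Th. \tag{13}$$

*1) GY Case:* The derivative $\dot\chi_c(t)=\dot\psi(t)-t/a$ is nonincreasing because $1/a>L$, and it is nonpositive at $0$. So $\chi_c$ is concave and nonincreasing on $\mathbb R^+$, and its composition with the convex function $z\mapsto\|V_cz-\omega_c\|$ is concave. Hence $G$ is concave, which gives (13).

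*2) GR Case:* Let $r_c=\|V_cx-\omega_c\|$. The derivative $\dot\chi_c(t)=t\,(b(t)-b(r_c))$ is nonnegative on $[0,r_c]$ and nonpositive on $[r_c,\infty)$. Every term of $G$ is therefore maximal at $z=x$. Hence $\nabla G(x)=0$ and (13) holds. ∎
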